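\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{axsix}{Axiom C6}
\newtheorem*{axseven}{Axiom C7}

\DeclareMathOperator{\Left}{Left}
\DeclareMathOperator{\col}{Col}
\DeclareMathOperator{\dist}{dist}
\newcommand{\K}{\mathsf{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ap}{\mathrel{\#}}
\newcommand{\dm}{\mathbin{\dot{-}}}

\title{Two Postulates Complete Constructive Absolute Geometry\\ for Ruler-and-Compass Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kellison proved the Steiner-Lehmus theorem directly, that is, in intuitionistic logic, from axioms for plane geometry that omit the parallel postulate. Her method rests on the conclusion being a negation. Applied to a strict inequality or to the existence of a point, it yields only a double negation. We determine when the double negation can be removed from statements of Euclid's form, which say that points satisfying one list of relations can be supplemented by points satisfying another. If no new points are required, every classical consequence of her axioms has a direct proof. If the new points are uniquely determined by non-strict relations, the same holds once a crossbar postulate is added. With a second postulate, on choosing an endpoint of a segment, the axioms become complete. A problem is then provable exactly when one algorithm on real numbers solves it for negative, zero, and small positive curvature, with outputs that come from finitely many ruler-and-compass formulas and lie in a fixed enlargement of a disc containing the given points. Neither postulate follows from the remaining axioms.
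\end{abstract}

\section{Introduction}

Euclid's propositions are of two kinds: some assert that a figure has a property, and others ask for new points to be constructed. Since Sylvester's 1852 paper on the Steiner-Lehmus theorem~\cite{Sylvester}, geometers have asked which propositions can be established \emph{directly}, without \emph{reductio ad absurdum}. Kellison~\cite{Kellison} took a direct proof to be an intuitionistic derivation from axioms that hold in the constructive reals. We keep this meaning. She gave a finite axiom set $\K$ for absolute geometry, that is, geometry without a parallel postulate, and derived the Steiner-Lehmus theorem from it.

Her proof works because congruence is defined as a negation, and one may argue by cases when proving a negation. This does not help when the conclusion says that two points are apart, or that a point exists. Indeed, the parallelogram needed in her proof is only shown not to fail to exist. The axioms of $\K$ are sound for the constructive reals, but it was left open how much of geometry they prove.

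In this paper, we answer this question for statements of Euclid's form (Definition~\ref{def:problem}). No parallel postulate is assumed.
\begin{enumerate}
\item If the statement asks for no new points and has a classical proof in $\K$, then it has a direct proof in $\K$. This includes strict inequalities and their disjunctions (Theorem~\ref{thm:assertions}).
\item If the statement has a classical proof in $\K$, and the non-strict relations in its conclusion determine the new points uniquely, then it has a direct proof from $\K$ and a crossbar postulate C6 (Theorem~\ref{thm:determinate}). The postulate is itself such a statement, so nothing weaker will do.
\item With one more postulate C7, the statement has a direct proof if and only if it is solved by a \emph{ruler-and-compass algorithm} (Theorem~\ref{thm:complete}). Such an algorithm reads approximations to the curvature and to the given points, and it may search and take limits. Its outputs must come from finitely many formulas in field operations and square roots, and must lie in a fixed enlargement of a disc containing the given points.
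\end{enumerate}
Neither new postulate follows from $\K$ and the other (Theorem~\ref{thm:independent}).

The closest earlier work is Beeson's~\cite{BeesonTarski,BeesonParallel,BeesonBrouwer}. He imports negative statements from classical geometry by the double negation translation, constructs perpendiculars without case distinctions, and shows that points proved to exist in his theories have uniform constructions. We use the first two ideas. His arithmetic of segments depends on the parallel postulate, and his extraction theorem goes from proofs to constructions. Our concern is the opposite direction, in a plane whose curvature has no decidable sign. Pambuccian~\cite{Pambuccian} showed that the Steiner-Lehmus theorem has a negation-free proof in classical sequent calculus. In real algebra, Scowcroft~\cite{Scowcroft} reduced the constructive truth of a class of existence statements to classical criteria, and Lombardi and Mahboubi~\cite{LM} seek axioms for the reals without dependent choice. Those works have all real algebraic operations at their disposal.

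The main obstacle is that the classical coordinatization of absolute geometry, due to Pejas~\cite{Pejas}, argues by cases throughout. We use it only to check negative statements. Positive statements are recovered from one construction of very short segments, given in Section~\ref{sec:assertions}. Arithmetic and the two results on problems follow in Section~\ref{sec:problems}. The facts about real functions that they require are proved in Section~\ref{sec:aux}, and soundness and independence in Section~\ref{sec:models}. We begin with the logic and the axioms.

\section{Stability, Assertions, and Problems}

The language of~\cite{Kellison} has variables for points and two atomic relations. The relation $ab>cd$ compares lengths, and $\Left(a,bc)$ says that $a$ is strictly to the left of the directed line $bc$. The other relations are defined:
\begin{align*}
a\ap b &:= ab>aa, & a\equiv b&:=\neg\, a\ap b,\\
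ab\ap cd&:= ab>cd\lor cd>ab, & ab\cong cd&:=\neg\, ab\ap cd,\\
a\ap bc&:=\Left(a,bc)\lor\Left(a,cb), & \col(abc)&:=\neg\, a\ap bc,\\
ab\ge cd&:=\neg\, cd>ab, & B(abc)&:=\col(abc)\land ac\ge ab\land ac\ge bc,\\
SB(abc)&:=B(abc)\land a\ap b\land b\ap c, & M(amb)&:=B(amb)\land am\cong mb.
\end{align*}

\begin{definition}[Conditions]
An \emph{open formula} is built from atoms by $\land$ and $\lor$. A \emph{condition} is a conjunction of open formulas and negations of open formulas. The former make up its \emph{open part} and the latter its \emph{stable part}.
\end{definition}

All the relations above are conditions.

\begin{definition}[Problems]\label{def:problem}
A \emph{problem} is a sentence $\forall x\,(H(x)\Rightarrow\exists y\; C(x,y))$, where $x$ and $y$ are lists of points and $H$ and $C$ are conditions. It is an \emph{assertion} if $y$ is empty. It is \emph{determinate} if $\K$ proves it classically, and also proves classically that $H$ and the stable part of $C$ determine $y$ up to $\equiv$.
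\end{definition}

The Steiner-Lehmus theorem is an assertion, once the points that witness its angle congruences are counted among the given points. The reasoning that Kellison applies to it is an instance of the following standard fact.

\begin{lemma}[Stability]\label{lem:stable}
Let $T$ consist of universal closures of formulas without $\forall$, and let $\Gamma$ and $\varphi$ contain no $\forall$. If $T$ proves $\Gamma\Rightarrow\neg\varphi$ classically, then it does so intuitionistically.
\end{lemma}
\begin{proof}
Kuroda's translation~\cite{TvD} inserts $\neg\neg$ at the front of a formula and after each $\forall$. Each member of $T$ implies its translation. So $T$ proves $\neg\neg(\Gamma\Rightarrow\neg\varphi)$ intuitionistically, and this implies $\Gamma\Rightarrow\neg\varphi$.
\end{proof}

From now on, proofs in $\K$ are intuitionistic unless called classical. Our reasoning \emph{about} proofs is classical.

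\section{Construction Postulates and Axioms}

\subsection{Kellison's Axioms}

The theory $\K$ consists of the universal closures of the following formulas.
\begin{enumerate}[label=U\arabic*.,itemsep=0pt,leftmargin=3.5em]
\item $bc\ge aa$.
\item $ab>cd\Rightarrow ab\ge cd$.
\item $ba>ac\Rightarrow b\ap c$.
\item $ab>cd\land cd\ge ef\Rightarrow ab>ef$.
\item $ab\ge cd\land cd>ef\Rightarrow ab>ef$.
\item $B(abc)\land b\ap c\Rightarrow ac>ab$.
\item $\Left(a,bc)\Rightarrow\Left(b,ca)$.
\item $\Left(a,bc)\Rightarrow b\ap c$.
\item $B(abd)\land B(bcd)\Rightarrow B(abc)$.
\item $a\ap b\land B(abc)\land B(wxy)\land ab\cong wx\land bc\cong xy\land ad\cong wz\land bd\cong xz\Rightarrow cd\cong yz$.
\item $ax\cong ay\land bx\cong by\land cx\cong cy\land x\ap y\Rightarrow\col(abc)$.
\item $\Left(x,ab)\land\Left(y,ab)\land B(xzy)\Rightarrow\Left(z,ab)$.
\item $a\ap bc\land y\ap b\land\col(yab)\Rightarrow y\ap bc$.
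\end{enumerate}
\begin{enumerate}[label=C\arabic*.,itemsep=0pt,leftmargin=3.5em]
\item $a\ap b\Rightarrow a\ap c\lor b\ap c$.
\item $\Left(u,ab)\land\Left(v,ba)\Rightarrow\exists x\,(\col(abx)\land B(uxv))$.
\item $\exists a,b\;\, a\ap b$.
\item $a\ap b\land B(cbd)\Rightarrow\exists u\,(cu\cong cd\land B(abu)\land(b\ap d\Rightarrow b\ap u))$.
\item $a\ap c\land ab\cong ap\land cd>cp\land cd\cong cq\land ab>aq\Rightarrow\exists u\,(ab\cong au\land cd\cong cu\land\Left(u,ac))$.
\end{enumerate}
We also count among the axioms two statements derived in~\cite[Section 6]{Kellison}, \emph{extension} and \emph{bisection}:
\[
q\ap a\Rightarrow\exists x\,(B(qax)\land ax\cong bc),\qquad a\ap b\Rightarrow\exists m\,(SB(amb)\land am\cong mb).
\]

\subsection{Two Further Postulates}

\begin{axsix}[Crossbar]
A segment from a vertex of a triangle to an interior point of the opposite side meets every segment that joins the other two sides:
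\[
a\ap bc\land SB(bdc)\land B(apb)\land B(aqc)\Rightarrow\exists x\,(B(pxq)\land B(axd)).
\]
\end{axsix}

\begin{axseven}[Choice of an endpoint]
A segment has an endpoint whose distance from a given point is at least a quarter of the segment:
\[
M(amb)\land M(anm)\Rightarrow\exists x\,(\neg(x\ap a\land x\ap b)\land cx\ge an).
\]
\end{axseven}

The strength of these postulates lies in the hypotheses that they omit. In C6 the points $p$ and $q$ need not be apart from $a$, and in C7 the point $b$ need not be apart from $a$.

\subsection{The Classical Models}\label{sec:classical}

Let $F$ be a Euclidean field, that is, an ordered field whose positive elements are squares, and let $\kappa\in F$. We write points of $F^2$ as complex numbers, with inner product $p\cdot q$ and determinant $p\times q$. On a convex set where $1+\kappa\,p\cdot q$ is always positive, put
\[
t(pq)=\frac{\sqrt{|p-q|^2+\kappa\,(p\times q)^2}}{1+\kappa\,p\cdot q}.
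\]
Read $ab>cd$ as $t(ab)>t(cd)$, and $\Left(a,bc)$ as $(c-b)\times(a-b)>0$.

Over $\R$ this is the Klein model, the Cartesian plane, or the central projection of part of a sphere, according to the sign of the curvature $\kappa$. Betweenness is the affine one, the segment from $0$ to $p$ has $t=|p|$, and rotations and reflections fixing $0$ preserve $t$. Hence perpendiculars to lines through $0$, and midpoints of chords of the unit circle, are the Euclidean ones. For $\alpha,\beta\in F$, the segment from $\alpha$ to $\alpha+i\beta$ has
\begin{equation}\label{eq:height}
t=|\beta|/\sqrt{1+\kappa\alpha^2}.
\end{equation}

Let $\Delta_N$ be the closed disc about $0$ whose radius is $N$ copies of the segment from $0$ to $1$. It is given by $|z|\le\lambda_N$, where $\lambda_1=1$ and $\lambda_{n+1}=(\lambda_n+1)/(1-\kappa\lambda_n)$. The substitution $z\mapsto z/\lambda_N$, $\kappa\mapsto\kappa\lambda_N^2$ turns $\Delta_N$ into $\Delta_1$ and preserves both relations. We call this \emph{rescaling}.

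\begin{theorem}[Pejas]\label{thm:pejas}
Take a classical model of $\K$, with equivalent points identified, and two points $o\ne e$. There are a Euclidean field $F$, an element $\kappa\in F$ with $-1<\kappa<1/n$ for every $n\geq1$, and an isomorphism of the model onto a convex subset of $F^2$ that sends $o$ to $0$ and $e$ to $1$. Conversely, for all such $F$ and $\kappa$, the union of the discs $\Delta_N$ is a classical model of $\K$.
\end{theorem}
\begin{proof}
For Hilbert planes with the circle-circle intersection property, this is the classification of~\cite{Pejas}, written in projective coordinates; see also~\cite[Section 43]{Hartshorne}. Such planes, once oriented, satisfy $\K$. We check that there are no other models.

By U1--U5, the relation $\ge$ is a total preorder with $ab\cong ba$ whose least elements are the null segments. With U7, U8, and U12, it follows that $\equiv$ respects both atomic relations. By U7, U8, and U13, two distinct points lie on exactly one line, and C3 and C5 give three points on no line. By the definition of $B$ and U6, exactly one of three distinct collinear points is between the others. Pasch's axiom follows from C2 and U12. Thus Hilbert's axioms of incidence and order hold, and with them Tarski's inner Pasch axiom.

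Adding extension, U10, and U11, we have Tarski's axioms A1--A9, whose models are Hilbert planes~\cite{SST}. By C5, two circles meet when their radii and the distance between their centers satisfy the strict triangle inequalities. This gives the intersection property. By U4--U6, the relation $>$ is the usual comparison of segments. By C2 and U12, the relations $\Left(\cdot,ab)$ and $\Left(\cdot,ba)$ define the two sides of a line $ab$, so by U7 $\Left$ is one of the two orientations.
\end{proof}

In these coordinates C6 is a statement of affine geometry in a convex set, and its point $x$ exists and is unique. So C6 is determinate.

A \emph{figure} is a pair $(\kappa,x)$ consisting of a real number $-1<\kappa<1$ and a list $x$ of real points of $\Delta_1$. An \emph{expression} is built from variables and rational constants by $+$, $-$, $\times$, $\div$, and $\sqrt{\phantom{x}}$; it denotes a partial function. \emph{Semialgebraic} always means semialgebraic over $\mathbb{Q}$. The letter $\kappa_0$ denotes a positive rational. We take it so small that, for $\kappa\le\kappa_0$, the function $t$ is defined on the discs $\Delta_N$ under discussion.

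\begin{lemma}[Transfer]\label{lem:transfer}
\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item A semialgebraic property of $\kappa$ and further variables that holds over $\R$ whenever $-1<\kappa\le\kappa_0$ holds in the coordinates of every classical model.
\item Suppose that $\K$ proves a problem classically. Then there are $N$, $\kappa_0$, and finitely many expressions with the following property. Every figure that satisfies $H$ and $\kappa\le\kappa_0$ has a solution in $\Delta_N$ whose coordinates are values of these expressions at $(\kappa,x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is Tarski's transfer principle for the real closure of $F$.

Suppose that (b) fails, and enumerate all expressions. For each $n$, choose a figure that satisfies $H$ and $\kappa\le1/n$ and for which the first $n$ expressions give no solution in $\Delta_n$. These figures define a pair $(\kappa,x)$ in a nonprincipal ultrapower of $\R$. The values of all expressions at $(\kappa,x)$ form a Euclidean field. By Theorem~\ref{thm:pejas}, there is a solution over this field in some $\Delta_N$. This contradicts \L o\'s's theorem.
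\end{proof}

We will twice need to make a set of figures closed. Let $D$ be the set of figures that satisfy $H$ and $\kappa\le\kappa_0$. Let $\mu\le1+\kappa$ be a continuous semialgebraic function of the figure that is positive exactly where the open part of $H$ holds. Adjoining the coordinate $1/\mu$ maps $D$ homeomorphically onto a closed semialgebraic set. We call this \emph{closing $D$ by $\mu$}. On a closed semialgebraic set, every continuous semialgebraic function is bounded in absolute value by a polynomial $c(1+|z|^2)^n$ with positive integers $c,n$~\cite[Proposition 2.6.2]{BCR}.

\section{Direct Proofs of Assertions}\label{sec:assertions}

A derivation in $\K$ introduces points and records quantifier-free facts about them. We say that something holds \emph{classically} if it holds in every classical model of the facts recorded so far. By Lemma~\ref{lem:stable}, a negation that holds classically may be recorded.

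A segment $ab$ is \emph{positive} if $a\ap b$. By U1, U4, and U5, a segment that is classically at least as long as a positive one is positive. A \emph{frame} is a pair $o\ap e$, and coordinates refer to the frame as in Theorem~\ref{thm:pejas}. By C3 and repeated extension, there is a frame for which any given points lie in $\Delta_1$.

\begin{lemma}[Lengths]\label{lem:lengths}
From segments $s$ and $s'$, the theory $\K$ constructs $s+s'$, $s/2$, and $s\dm s'=\max(s-s',0)$. It proves that $s>s'$ if and only if $s\dm s'$ is positive. If $s'$ is positive, it proves that $s$ is positive or $s'\ge s$.
\end{lemma}
\begin{proof}
Extend $eo$ to $e'$ with $oe'\cong oe$. Every point of the ray $oe$ is apart from $e'$, so extension lays off segments end to end on this ray. This gives sums. Laying off $s$ and $s'$ from $o$ gives points $p$ and $p'$ with $pp'=|s-s'|$. The segments $s+oe$ and $oe$ are positive and can be bisected, and $s/2$ is the difference of their halves. Finally, $2(s\dm s')=s+|s-s'|-s'$.

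If $s>s'$, then $p\ap p'$ by U3. If $s\dm s'$ is positive, then $B(op'p)$ holds classically, and U6 gives $s>s'$. If $s'$ is positive, so is $s+(s'\dm s)$, and by C1 one of its two summands is positive.
\end{proof}

\begin{lemma}[Perpendiculars]\label{lem:perp}
Suppose that $b\ap c$. At any point $f$ of the line $bc$, the theory $\K$ constructs a point $w\ap f$ on the perpendicular. For any point $a$, it constructs the foot $f$ of the perpendicular from $a$ to $bc$, and proves $a\ap bc\Leftrightarrow a\ap f$.
\end{lemma}
\begin{proof}
Call $abc$ a triangle if $a\ap bc$. By U7 and U8, this relation is symmetric and the vertices are pairwise apart. By U13, we may \emph{slide} a vertex along the line of a side, to any position apart from the other end of that side, and still have a triangle.

Let $f$ be on the line. By C1 it is apart from $b$ or $c$, so we can lay off $oe$ on both sides of $f$, obtaining $b'$ and $c'$. Axiom C5 gives an equilateral triangle $wb'c'$. Sliding $b'$ to $f$ shows that $wfc'$ is a triangle, so $w\ap f$.

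For the foot, we may assume $a\ap b$ by C1 and symmetry. Extend $ab$ by $oe$ to $d$. Two uses of C4 give the points where the line meets the circle about $a$ through $d$. They lie on opposite sides of $b$ and are apart from it. Their midpoint is the foot $f$.

For the equivalence, we may assume $f\ap b$ by C1 and symmetry. If $abc$ is a triangle, slide $c$ to $f$ to obtain $a\ap f$. If $a\ap f$, start from $wfc'$ and slide $w$ to $a$, then $c'$ to $b$, and then $f$ to $c$.
\end{proof}

The next lemma supplies the positive information that stability cannot.

\begin{lemma}[Short segments]\label{lem:short}
Let $s_1,\dots,s_r$ be positive segments, and put
\[
m=\min\{1,\ 1+\kappa,\ t(s_1),\dots,t(s_r)\}.
\]
For each $n$, the theory $\K$ constructs a positive segment $\eta$ such that $t(\eta)\le(m/2)^n$ holds classically.
\end{lemma}
\begin{proof}
Let $s$ and $s'$ be positive, with $t(s)=x$ and $t(s')=y$. Lay off $s$ on the perpendicular to $oe$ at $e$, ending at $p$. Lay off $s'$ on the ray $op$, ending at $q$. Then $p\ap oe$ by Lemma~\ref{lem:perp}, and $q\ap oe$ by U13. So the perpendicular from $q$ to $oe$ is a positive segment, which we call $s*s'$. Using \eqref{eq:height} twice, we find $p=1\pm ix\sqrt{1+\kappa}$ and
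\[
t(s*s')=\frac{xy\sqrt{1+\kappa}}{\sqrt{1+\kappa y^2+(1+\kappa)x^2}}.
\]

For $s'=oe$ this is $x/\sqrt{1+x^2}$, so the operation increases $1/x^2$ by $1$. Put $s_0=oe$. Sixteen such steps turn each $s_j$ into a positive segment $s_j'$ with $t(s_j')\le\min\{t(s_j),1/4\}$.

Let $\tau=\min\{1,1+\kappa\}$. For $y\le1/4$ the formula gives $t(s*s')\le2xy\sqrt\tau$. Therefore applying $*\,s_0',\dots,*\,s_r'$ in turn multiplies $t(s)$ by at most
\[
\theta=\min\{1/2,\ \sqrt\tau,\ 2t(s_1),\dots,2t(s_r)\}.
\]
Since $\theta^3\le m/2$, it suffices to start from $oe$ and do this $3n$ times.
\end{proof}

\begin{theorem}[Assertions]\label{thm:assertions}
For an assertion $\forall x\,(H\Rightarrow C)$, the following are equivalent.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item It has a direct proof in $\K$.
\item It has a classical proof in $\K$.
\item For some $\kappa_0$, it holds for all figures with $\kappa\le\kappa_0$.
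\end{enumerate}
In particular, it is decidable whether an assertion has a direct proof in $\K$.
\end{theorem}
\begin{proof}
Clearly (a) implies (b), and (b) implies (c) by Lemma~\ref{lem:transfer}(b). Statement (c) is a first-order sentence about $\R$, so it is decidable.

Assume (c). The stable part of $C$ follows by Lemmas~\ref{lem:transfer}(a) and~\ref{lem:stable}, so we may suppose that $C$ is open. Splitting the disjunctions in $H$, we may suppose that its open part is a conjunction of atoms.

Define the \emph{gauge} $g_A$ of an atom $A$ as follows. The gauge of $ab>cd$ is $t(ab\dm cd)$. The gauge of $\Left(a,bc)$ is $0$ if the atom is false. Otherwise it is $\min\{t(bc),t(af)\}$, where $f$ is the foot of $a$ on $bc$. Extend gauges to open formulas, using $\min$ for $\land$ and $\max$ for $\lor$. Each gauge is a continuous semialgebraic function of the figure and is positive exactly where its formula holds.

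Let $m$ be the minimum of $1$, $1+\kappa$, and the gauges of the atoms in the open part of $H$. Close the set $D$ of Section~\ref{sec:classical} by $m$. By (c), the function $1/g_C$ is continuous on $D$, so it is bounded by a polynomial. All coordinates other than $1/m$ are bounded. Hence, for some $n$,
\begin{equation}\label{eq:gauge}
g_C>(m/2)^n\quad\text{on } D.
\end{equation}
By Lemma~\ref{lem:transfer}(a), this inequality also holds in classical models.

Now work in $\K$. Assume $H$, and choose a frame with the given points in $\Delta_1$. By Lemmas~\ref{lem:lengths} and~\ref{lem:perp}, the segments that occur in the definition of $m$ can be constructed and are positive. Lemma~\ref{lem:short} gives a positive $\eta$ with $t(\eta)\le(m/2)^n$.

For each atom $A$ of $C$ we split into cases, in each of which either $A$ is proved or $g_A\le t(\eta)$ holds classically. If $A$ is $ab>cd$, Lemma~\ref{lem:lengths} shows that $ab\dm cd$ is positive or at most $\eta$. If $A$ is $\Left(a,bc)$, it shows that $bc$ is positive or at most $\eta$. When $bc$ is positive, construct the foot $f$; then $af$ is positive or at most $\eta$. When $af$ is positive, Lemma~\ref{lem:perp} gives $\Left(a,bc)$ or $\Left(a,cb)$, and in the latter case $g_A=0$.

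Consider one of the finitely many resulting cases. If the atoms proved in it make $C$ true, we are done. Otherwise $g_C\le t(\eta)$ holds classically, contrary to \eqref{eq:gauge}. The facts recorded in this case then have no classical model, and Lemma~\ref{lem:stable} refutes them.
\end{proof}

For example, $\K$ proves the strong form of the Steiner-Lehmus theorem: if two sides of a triangle are apart in length, then so are the bisectors drawn to them.

\section{Direct Solutions of Problems}\label{sec:problems}

From now on we record only conditions, and so we discard the last clause of C4. By Theorem~\ref{thm:assertions}, \emph{every} condition that holds classically may then be recorded. In particular, the hypotheses of a construction postulate need only be checked in the planes of Theorem~\ref{thm:pejas}.

\subsection{Arithmetic Without Parallels}

A \emph{quantity} assigns an element of $F$ to each coordinatized classical model of the recorded facts. It is \emph{available} if we can construct points $p,q,r$ of the segment $oe$ such that, classically, $r\neq0$ and the quantity equals $(p-q)/r$. In the next lemma all hypotheses on quantities are meant classically. The multiplication in its proof is Hjelmslev's half-rotation.

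\begin{lemma}[Arithmetic]\label{lem:arith}
The following hold in $\K$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Available quantities include the rationals. They are closed under $+$, $-$, $\times$, inverses of nonzero quantities, and square roots of nonnegative quantities.
\item The curvature $\kappa$ is available, as are the coordinates of any point introduced in $\Delta_1$.
\item If $X$ and $Y$ are available and $X^2+Y^2\le1$, the point $X+iY$ can be constructed.
\item With C6, if $x,y\ge0$ are available, so is $xy/(x+y)$, taken to be $0$ when $x=y=0$.
\item With C7, if $0\le w\le\rho$ are available, we can introduce an available $v\in\{0,\rho\}$ with $7|v-w|\ge\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We first operate on points $x,y$ of the segment $oe$. Real parts are obtained by dropping perpendiculars, and moduli by laying off segments. If $x\le y$, then C4, applied to the perpendicular at $x$ and the circle about $o$ through $y$, gives the points $x\pm i\sqrt{y^2-x^2}$. In particular we have $u(x)=x+i\sqrt{1-x^2}$ and its conjugate.
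\begin{itemize}[itemsep=0pt]
\item Laying off $oy$ on the ray through $u(x)$ gives a point with real part $xy$.
\item If $x\le y$ and $y\ne0$, laying off $oe$ on the ray through $x+i\sqrt{y^2-x^2}$ gives a point with real part $x/y$.
\item The midpoint of $1$ and $i=u(0)$ has real part $1/2$.
\item The point $u(x/2)$ differs from $\overline{u(y/2)}$ and from $-u(y/2)$. The two midpoints have real parts $(x\pm y)/4$. By division we obtain $(x+y)/2$ and $|x-y|$.
\item The midpoint of the distinct points $1$ and $-u(1-x)$ has modulus $\sqrt{x/2}$. Dividing by $\sqrt{1/2}$ gives $\sqrt x$.
\end{itemize}
Sums, differences, and products of fractions $(p-q)/r$ now have the same form, after halving numerator and denominator as needed. The inverse is $(rp-rq)/|p-q|^2$, and the square root is $\sqrt{r|p-q|}/r$.

(b) The midpoint $m$ of $oe$ satisfies $m=(1-m)/(1+\kappa m)$, so $\kappa=(1-2m)/m^2$. Let $x$ be the foot of a point on the real axis, and let $e'=-1$. Laying off $e'x\dm e'o$ and $e'o\dm e'x$ from $o$ gives the positive and negative parts $x^+$ and $x^-$. The imaginary axis is treated in the same way.

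(c) Lay off $X^+$ to the right of $o$, and then $X^-$ to the left. One of the two is null, so we reach $X$. The quantities $Y^\pm/\sqrt{1+\kappa X^2}$ lie in $[0,1]$, because $Y^2\le1-X^2\le1+\kappa X^2$. Lay off the corresponding segments on the perpendicular at $X$, first upward and then downward. By \eqref{eq:height} we reach $X+iY$.

(d) By homogeneity we may divide by $1+x+y$ and assume $x,y\le1$. Apply C6 with $a=0$, $b=1$, $c=i$, $d=(1+i)/2$, $p=x$, and $q=iy$. The new point has real part $xy/(x+y)$.

(e) By homogeneity we may divide by $2+2\rho$ and assume $\rho\le1/2$. Apply C7 with $a=0$, $b=\rho$, and $c=w$, using Lemma~\ref{lem:lengths} for the midpoints. Call the new point $v$. Over $\R$ the length element on the axis is $dx/(1+\kappa x^2)$, which on $[0,1/2]$ lies between $\frac45dx$ and $\frac43dx$. So the conclusion of C7 implies $\frac43|v-w|\ge\frac15\rho$. By Lemma~\ref{lem:transfer}(a), this implication holds classically.
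\end{proof}

\subsection{Programs}

Let $\E$ be the smallest class of functions $\R^n\to\R$, for all $n$, that contains the coordinates and the rational constants and is closed under $+$, $-$, $\times$, and the operations
\[
1/f\ \ (f\ge1),\qquad \sqrt f\ \ (f\ge0),\qquad fg/(f+g)\ \ (f,g\ge0),
\]
where $0/0=0$. Its members are continuous, semialgebraic, and computable. It is closed under absolute value, $\min$, and $\max$.

A semialgebraic function is \emph{piecewise constructible} if its graph lies in the union of the graphs of finitely many expressions. Members of $\E$ are piecewise constructible. Theorem~\ref{thm:functions} is a converse: on a closed set, every continuous piecewise constructible function is the restriction of a member of $\E$.

\begin{definition}[Programs]
A \emph{program} takes a real tuple as input and makes finitely many \emph{choices}. Each choice is specified by functions $0\le w\le\rho$ in $\E$ of the input and the earlier choices. It may return any $v\in\{0,\rho\}$ with $7|v-w|\ge\rho$. A \emph{run} is a tuple consisting of an input and permitted choices. The \emph{output} is a tuple of functions in $\E$ of the run.
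\end{definition}

Fix a problem and $\kappa_0$. To the atoms $ab>cd$ and $\Left(a,bc)$ assign the functions $t(ab)-t(cd)$ and $(c-b)\times(a-b)$. Combine them by $\min$ and $\max$ as in the open part of $H$, and let $\mu$ be the minimum of the result and $1+\kappa$. For the rest of this section, $D$ is the set of figures that satisfy $H$ and $\kappa\le\kappa_0$, closed by $\mu$.

\begin{lemma}\label{lem:program}
Suppose that every run of a program with input in $D$ outputs a solution in $\Delta_N$. Then $\K+\mathrm{C6}+\mathrm{C7}$ proves the problem. If the program makes no choices, then $\K+\mathrm{C6}$ proves it.
\end{lemma}
\begin{proof}
Assume $H$, and choose a frame $o,e$ with the given points in $\Delta_1$. Do arithmetic in the frame whose radius is $N$ copies of $oe$. There the coordinate of $e$ is available and nonzero. By rescaling, Lemma~\ref{lem:arith} therefore applies to the curvature and coordinates of the original frame, and to all of $\Delta_N$.

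The input $(\kappa,x,1/\mu)$ is available, and so are a run of the program and its output. By Lemma~\ref{lem:transfer}(a), the output classically lies in $\Delta_N$ and satisfies $C$. Construct these points by Lemma~\ref{lem:arith}(c). Theorem~\ref{thm:assertions} then proves $C$.
\end{proof}

\subsection{The Main Theorems}

\begin{theorem}[Determinate problems]\label{thm:determinate}
Every determinate problem has a direct proof in $\K+\mathrm{C6}$. It is solved by a program that makes no choices.
\end{theorem}
\begin{proof}
Take $N$ and $\kappa_0$ from Lemma~\ref{lem:transfer}(b). Uniqueness is a classically provable assertion. By Theorem~\ref{thm:assertions} and rescaling, it holds for real points of $\Delta_N$ once $\kappa_0$ is decreased. So each $z\in D$ has exactly one list $y(z)$ in $\Delta_N$ that satisfies the stable part of $C$. This list satisfies all of $C$, and the function $y$ is piecewise constructible.

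Let $z_k\to z$ in $D$. The radius $\lambda_N$ is continuous in $\kappa$, so the sequence $y(z_k)$ is bounded and its limit points lie in $\Delta_N$. The stable part of $C$ is preserved under these limits, so every limit point is $y(z)$. Thus $y$ is continuous. By Theorem~\ref{thm:functions}, its coordinates are restrictions of members of $\E$. Now apply Lemma~\ref{lem:program}.
\end{proof}

Since C6 is determinate, $\K+\mathrm{C6}$ is exactly the theory obtained by adding all determinate problems to $\K$.

For general problems we compare provability with computation on real numbers~\cite{Weihrauch}. A \emph{name} of $z\in\R^n$ is a sequence of rational points $q_k$ with $|q_k-z|<2^{-k}$. An algorithm reads a name of its input and writes a name of its output, reading only finitely many terms for each term written. Different names of one input may lead to different outputs.

\begin{definition}[Ruler-and-compass algorithms]
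A problem has a \emph{ruler-and-compass algorithm} if there are $N$, $\kappa_0$, a finite set of expressions, and an algorithm with the following property. Given any name of a figure that satisfies $H$ and $\kappa\le\kappa_0$, it writes a name of a solution in $\Delta_N$ whose coordinates are values of these expressions at $(\kappa,x)$.
\end{definition}

The algorithm need not evaluate the expressions, or find out which of them gives its output. The parameters $N$ and $\kappa_0$ reflect Theorem~\ref{thm:pejas}. Absolute geometry cannot reach beyond a finite multiple of the given lengths, and it cannot exclude a small positive curvature.

\begin{theorem}[Completeness]\label{thm:complete}
A problem has a direct proof in $\K+\mathrm{C6}+\mathrm{C7}$ if and only if it has a ruler-and-compass algorithm.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:sound} shows that proofs yield algorithms. For the converse, call a relation $G\subseteq D\times\R^p$, with fibers $G(z)$, \emph{lower semicontinuous} if, for every $(z,y)\in G$,
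\begin{equation}\label{eq:lsc}
\dist(y,G(z'))\to0\quad\text{as } z'\to z \text{ in } D.
\end{equation}
The distance to an empty set is infinite.

Given an algorithm, let $G(z)$ be the set of its outputs on all names of the figure $z$. This relation is lower semicontinuous, as is well known~\cite{BH}. Indeed, finitely many terms of a name of $z$ fix the output to any prescribed accuracy, and the same terms begin a name of every $z'$ near $z$.

Let $S(z)$ be the set of all solutions in $\Delta_N$ whose coordinates are values of the given expressions. The relation $S$ is semialgebraic, has finite fibers, and contains $G$. By Lemma~\ref{lem:refine}, it has a semialgebraic lower semicontinuous subrelation that contains $G$ and so has nonempty fibers. By Theorem~\ref{thm:selection}, some program always outputs a member of the fiber over its input. Now apply Lemma~\ref{lem:program}.
\end{proof}

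\section{Essential Auxiliary Theorems}\label{sec:aux}

This section concerns real functions only. Let $Z$ be a closed semialgebraic set. Besides the polynomial bound of Section~\ref{sec:classical}, we use three facts.
\begin{enumerate}[label=(S\arabic*),itemsep=2pt]
\item Let $\varphi$ and $h$ be continuous and semialgebraic on $Z$, and let $\varphi$ vanish wherever $h$ does. Then some power of $\varphi$ is $h$ times a continuous semialgebraic function. This is \L ojasiewicz's theorem~\cite[Theorem 2.6.6]{BCR}.
\item Some $\rho\ge0$ in $\E$ has zero set $Z$. Indeed, $Z=\bigcup_j\bigcap_k\{f_{jk}\ge0\}$ for finitely many polynomials over $\mathbb{Q}$~\cite{Delzell}, and we can take $\rho=\prod_j\sum_k(|f_{jk}|-f_{jk})$.
\item If $Z\neq\emptyset$ is partitioned into finitely many semialgebraic sets, the complement in $Z$ of their relative interiors is closed and has smaller dimension. The partition can be chosen so that finitely many given semialgebraic functions are continuous on each part~\cite[Chapter 2]{BCR}.
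\end{enumerate}

The crossbar operation gives the function
\[
q(a,b)=|a|-\frac{|a|\,|b-a|}{|a|+|b-a|}
\]
in $\E$, which equals $a^2/b$ when $0\le a\le b$. This quotient is familiar from the theory of real closed rings; see~\cite{LM}. Together with square roots, it performs every division whose result extends continuously by zero.

\begin{lemma}[Division]\label{lem:division}
Let $\varphi$ be continuous and semialgebraic on $Z$, and let $g,h\in\E$. Suppose that $\varphi h=g$ on $Z$ and that $\varphi$ vanishes wherever $h$ does. Then $\varphi$ is the restriction of a member of $\E$.
\end{lemma}
\begin{proof}
Replacing $(g,h)$ by $(gh,h^2)$, assume $h\ge0$. Treating positive and negative parts separately, assume $\varphi\ge0$. Dividing $\varphi$ and $g$ by a polynomial bound, assume $\varphi\le1$.

By (S1), there are a power of two $n$ and a polynomial $P\ge1$ with $\varphi^n\le Ph$ on $Z$. Since $q(h\varphi^k,h)=h\varphi^{2k}$, repeated use of $q$ turns $g$ into a member of $\E$ that equals $h\varphi^n$ on $Z$. As $0\le h\varphi^n\le Ph^2$, we have
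\[
P\cdot q(h\varphi^n,Ph^2)=\varphi^{2n}
\]
on $Z$, including where $h=0$. Repeated square roots give $\varphi$.
\end{proof}

\begin{theorem}[Continuous constructions]\label{thm:functions}
Every continuous piecewise constructible function $f$ on a closed semialgebraic set $Z$ is the restriction of a member of $\E$.
\end{theorem}
\begin{proof}
On its domain, every expression equals $g/h$ for some $g,h\in\E$ with $h\ne0$ there. This follows by induction on the expression, using $\sqrt{g/h}=\sqrt{|gh|}/|h|$. Partition $Z$ into finitely many semialgebraic sets, on the $j$th of which $f=g_j/h_j$ in this way. Let $U_j$ be their relative interiors, and let $Z'=Z\setminus\bigcup_jU_j$.

We use induction on $\dim Z$, the empty set being trivial. By (S3), some $f'\in\E$ agrees with $f$ on $Z'$. Let $\varphi_j$ be $f-f'$ on $U_j$ and $0$ on the rest of $Z$. It is continuous on each of the disjoint open sets $U_k$. It is continuous at points of $Z'$ because $|\varphi_j|\le|f-f'|$.

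By (S2), take $\rho_j\in\E$ with zero set $Z\setminus U_j$. On $Z$ we have
\[
\varphi_j\cdot\rho_jh_j=\rho_j\,(g_j-f'h_j),
\]
and $\rho_jh_j$ has no zero in $U_j$. Lemma~\ref{lem:division} applies to each $\varphi_j$, and $f=f'+\sum_j\varphi_j$.
\end{proof}

The next argument follows the pattern of Glaeser's stabilization lemma~\cite{Glaeser}.

\begin{lemma}[Refinement]\label{lem:refine}
Let $S$ be a semialgebraic relation with finite fibers over a closed semialgebraic set $D$. Its largest lower semicontinuous subrelation is semialgebraic.
\end{lemma}
\begin{proof}
Put $S_0=S$, and let $S_{k+1}$ consist of the pairs in $S_k$ at which $S_k$ satisfies \eqref{eq:lsc}. Each $S_k$ is semialgebraic and contains every lower semicontinuous subrelation of $S$. It suffices to show that $S_k=S_{k+1}$ for some $k$.

Suppose that $S_k=S_{k+1}$ outside a nonempty closed semialgebraic set $Z\subseteq D$. This holds for $k=0$ and $Z=D$. Since \eqref{eq:lsc} is local, also $S_{k+1}=S_{k+2}$ outside $Z$. By (S3), there is a closed $Z'\subseteq Z$ of smaller dimension such that, locally over $Z\setminus Z'$, the relation $S_{k+1}$ is a union of graphs of continuous functions.

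Let $z\in Z\setminus Z'$ and $y\in S_{k+1}(z)$. Then $\dist(y,S_{k+1}(z'))\to0$ as $z'\to z$ within $Z$. The same holds as $z'\to z$ outside $Z$, because there $S_{k+1}=S_k$. So $S_{k+1}=S_{k+2}$ outside $Z'$. The dimension drops at each step, and the process ends with the empty set.
\end{proof}

\begin{theorem}[Selection]\label{thm:selection}
Let $G$ be a lower semicontinuous semialgebraic relation with finite nonempty fibers over a closed semialgebraic set $Z$. There is a program whose output lies in $G(z)$ for every run with input $z\in Z$.
\end{theorem}
\begin{proof}
We use induction on $\dim Z$, the empty set being trivial. The fibers have bounded size. Listing them in lexicographic order, with repetitions, write $G(z)=\{f_1(z),\dots,f_l(z)\}$ with semialgebraic maps $f_k$. Here, and in the statement, the points of $G$ are understood to have their coordinates among the values of finitely many expressions, as they do in Theorem~\ref{thm:complete}; this hypothesis is needed. Thus the $f_k$ are piecewise constructible.

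By (S3), the $f_k$ are continuous off a closed set $Z'\subseteq Z$ of smaller dimension. Take $\rho\ge0$ in $\E$ with zero set $Z'$. By induction there is a program that works over $Z'$. Let $y_0$ be its output, and let $R$ be the set of its runs with input in all of $Z$. This set is closed and semialgebraic. For a run $r\in R$ with input $z$, put
\[
\varepsilon(r)=\dist(y_0(r),G(z)),\qquad w_k(r)=\min\{\rho(z),\ |f_k(z)-y_0(r)|-\varepsilon(r)\}.
\]
The function $w_k$ is piecewise constructible and is continuous over $Z\setminus Z'$. It is also continuous at runs over $Z'$, since $0\le w_k\le\rho$. By Theorem~\ref{thm:functions} it extends to a member of $\E$. Replacing this member by $\min\{\rho,|w_k|\}$, we have $0\le w_k\le\rho$ everywhere.

Append $l$ choices $v_1,\dots,v_l$, specified by the pairs $w_k\le\rho$. Define a map $y$ on the extended runs with input $z\in Z$ as follows. If $z\in Z'$, put $y=y_0$. If $z\notin Z'$, then $\rho(z)>0$ and some $w_k$ is $0$, which forces $v_k=\rho(z)$. Take the least $k$ with $v_k=\rho(z)$, and put $y=f_k(z)$. For this $k$ we have $w_k<\rho(z)$, so
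\begin{equation}\label{eq:near}
|y-y_0|\le\varepsilon+\rho.
\end{equation}
In both cases $y\in G(z)$.

The map $y$ is continuous over $Z\setminus Z'$, where the index $k$ is a locally constant function of the extended run. Now let $r$ have input $z\in Z'$, and let $r'\to r$ with inputs $z'$. Since $y_0(r)\in G(z)$, lower semicontinuity gives
\[
\varepsilon(r')\le|y_0(r')-y_0(r)|+\dist(y_0(r),G(z'))\to0.
\]
By \eqref{eq:near}, the map $y$ is continuous at runs over $Z'$ as well. It is piecewise constructible on a closed set, so Theorem~\ref{thm:functions} makes it the output of a program.
\end{proof}

\section{Models on the Constructive Reals}\label{sec:models}

We use forcing over a site~\cite{TvD} in the following form. Let $\Omega$ be a set with a real function $\kappa$ and an ideal of \emph{negligible} subsets. For each $X\subseteq\Omega$ we are given a set of maps $X\to\R^2$, the \emph{points over $X$}. They include the constants $0$ and $1$ and are closed under restriction. We are also given \emph{covers} of $X$, which are finite families of subsets that exhaust $X$ up to a negligible set. The family $\{X\}$ is a cover, and so is the empty family when $X$ is negligible. Covers can be restricted to subsets and composed. Finally, we require:
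\begin{itemize}
\item[$(*)$] If a disjunction of open formulas holds almost everywhere on $X$, then $X$ has a cover on each member of which one disjunct holds almost everywhere.
\end{itemize}

An atom, or absurdity, is forced on $X$ if it holds almost everywhere on $X$. Implication and $\forall$ range over all subsets of $X$, and $\lor$ and $\exists$ must be witnessed on the members of a cover. Intuitionistic logic is sound for this semantics.

By $(*)$, an open formula is forced exactly when it holds almost everywhere. This property passes to conjunctions, and also to implications and negations, as one sees by restricting to the set where the antecedent holds. So an axiom is forced if it holds almost everywhere and its witnesses can be found on a cover.

\begin{theorem}[Soundness]\label{thm:sound}
Every problem provable in $\K+\mathrm{C6}+\mathrm{C7}$ has a ruler-and-compass algorithm.
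\end{theorem}
\begin{proof}
Let $\Omega$ be the set of names of figures that satisfy $H$. A subset is negligible if $\kappa$ has a positive lower bound on it. A point over $X$ is a map that, off a negligible set, is computed by one algorithm, lies in one disc $\Delta_N$, and has its coordinates among the values of finitely many expressions. A family covers $X$ if an algorithm finds, for almost every name in $X$, a member containing it. Property $(*)$ holds because the truth of an open formula is detected from finitely many terms of a name.

Axioms U1--U13 and C1 are assertions, so they hold almost everywhere by Theorem~\ref{thm:assertions} and rescaling. Axiom C3 is witnessed by $0$ and $1$. For the other axioms it suffices to give ruler-and-compass algorithms, since after rescaling these take points over $X$ to points over $X$.

Determinate problems have such algorithms by Theorem~\ref{thm:determinate}. This covers extension, bisection, C2, and C6. Axiom C5 becomes determinate when $\neg\Left(u,ca)$ is added to its conclusion. In C4, replace the last clause by
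\[
\exists v\,(M(auv)\land cv\ge ca).
\]
The result is determinate: it selects the intersection that lies farthest in the direction from $a$ to $b$. This intersection also satisfies the original clause.

For C7, at stage $k$ verify either that $|a-b|<2^{-k-1}$ or that $a\ne b$. In the first case, write a rational point within $2^{-k-1}$ of $a$; it approximates both endpoints. In the second case, search for an endpoint $x$ with $cx>an$, and write approximations to it from then on. The search ends because the farther endpoint is at least half of $ab$ away from $c$. If the second case never occurs, then $a=b$ and the output is $a$.

Thus the problem is forced on $\Omega$. Applying it to the given points, we obtain a cover with a solution over each member. These combine into one ruler-and-compass algorithm.
\end{proof}

\begin{theorem}[Independence]\label{thm:independent}
Axiom C7 is not provable in $\K+\mathrm{C6}$, and C6 is not provable in $\K+\mathrm{C7}$.
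\end{theorem}
\begin{proof}
In both models $\kappa=0$ and only the empty set is negligible. In the Cartesian plane, witnesses for the postulates of $\K$ are given by ring operations, square roots of nonnegative numbers, and division by numbers that the hypotheses keep nonzero.

First let $\Omega=\mathbb{C}^2$, with continuous points and finite relatively open covers. Then $\K+\mathrm{C6}$ is forced. At $(z,z')\in\Omega$ take $a=-z$, $b=z$, and $c=z'$. Axiom C7 would give a continuous $x=\pm z$ on a ball about the origin. The sign is constant on the connected set where $z\ne0$. Taking $z'=x$ there contradicts $cx\ge an$.

Next let $\Omega=\R^2$, with coordinates $\xi,\zeta$ and finite relatively closed covers. The coordinates of a point over $X$ are continuous functions. If $0\in X$, we require each to satisfy, near $0$ in $X$, a monic equation whose coefficients are convergent power series in $\xi,\zeta$. Such functions are closed under ring operations and square roots. They are also closed under inverses of nowhere zero functions $f$. Indeed, Hensel's lemma factors the monic polynomial as $P_1P_2$, where $P_1$ reduces at the origin to a power of the unknown and $P_2$ has invertible constant term. Near $0$ we have $P_1(f)\ne0$, so $P_2(f)=0$, which gives a monic equation for $1/f$.

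Property $(*)$ holds: cover $X$ by the closed sets on which a given disjunct has the largest gauge. So $\K$ is forced. Axiom C7 is forced by the cover $\{ca\ge cb\}$, $\{cb\ge ca\}$.

Apply C6 with $a=0$, $b=1+\xi^2+\zeta^2$, $c=ib$, $d=(b+c)/2$, $p=\xi^2$, and $q=i\zeta^2$. If it were forced, the function $\xi^2\zeta^2/(\xi^2+\zeta^2)$ would be an admissible coordinate on each member of a finite closed cover of $\R^2$. Some member has interior points arbitrarily near $0$, and so contains $0$. Clearing denominators in its monic equation gives
\[
(\xi^2\zeta^2)^n=(\xi^2+\zeta^2)\,A(\xi,\zeta)
\]
on an open set where the power series $A$ converges. This is then an identity of power series, and the substitution $\zeta=i\xi$ refutes it.
\end{proof}

\section{Conclusion}

For statements of Euclid's form, we have located the limits of direct proof in absolute geometry. Assertions never need \emph{reductio ad absurdum}. For determinate problems, all its uses can be replaced by the crossbar postulate, even when the classical solution treats the three signs of the curvature separately. For the remaining problems, one more postulate gives exactly those that have ruler-and-compass algorithms.

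The proofs given here have not been machine-checked, and they say nothing about statements with further alternations of quantifiers. The proof of Theorem~\ref{thm:assertions} is effective, since Tarski's procedure finds the exponent in \eqref{eq:gauge}. It could therefore serve as the basis for a tactic that imports strict inequalities from a classical geometry library into a constructive one.

\begin{thebibliography}{99}\small

\bibitem{BeesonTarski} M. Beeson. A constructive version of Tarski's geometry. \emph{Ann. Pure Appl. Logic} 166 (2015), 1199--1273.

\bibitem{BeesonParallel} M. Beeson. Constructive geometry and the parallel postulate. \emph{Bull. Symbolic Logic} 22 (2016), 1--104.

\bibitem{BeesonBrouwer} M. Beeson. Brouwer and Euclid. \emph{Indag. Math.} 29 (2018), 483--533.

\bibitem{BCR} J. Bochnak, M. Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{BH} V. Brattka and P. Hertling. Continuity and computability of relations. Informatik Berichte 164, FernUniversit\"at Hagen, 1994.

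\bibitem{Delzell} C. N. Delzell. A finiteness theorem for open semi-algebraic sets, with applications to Hilbert's 17th problem. \emph{Contemp. Math.} 8 (1982), 79--97.

\bibitem{Glaeser} G. Glaeser. \'Etude de quelques alg\`ebres tayloriennes. \emph{J. Analyse Math.} 6 (1958), 1--124.

\bibitem{Hartshorne} R. Hartshorne. \emph{Geometry: Euclid and Beyond}. Springer, 2000.

\bibitem{Kellison} A. Kellison. A machine-checked direct proof of the Steiner-Lehmus theorem. In \emph{Certified Programs and Proofs (CPP 2022)}. arXiv:2112.11182.

\bibitem{LM} H. Lombardi and A. Mahboubi. Geometric theories for real number algebra without sign test or dependent choice axiom. arXiv:2408.10290, 2024.

\bibitem{Pambuccian} V. Pambuccian. Negation-free and contradiction-free proof of the Steiner-Lehmus theorem. \emph{Notre Dame J. Formal Logic} 59 (2018), 75--90.

\bibitem{Pejas} W. Pejas. Die Modelle des Hilbertschen Axiomensystems der absoluten Geometrie. \emph{Math. Ann.} 143 (1961), 212--235.

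\bibitem{SST} W. Schwabh\"auser, W. Szmielew, and A. Tarski. \emph{Metamathematische Methoden in der Geometrie}. Springer, 1983.

\bibitem{Scowcroft} P. Scowcroft. A transfer theorem in constructive real algebra. \emph{Ann. Pure Appl. Logic} 40 (1988), 29--87.

\bibitem{Sylvester} J. J. Sylvester. On a simple geometrical problem illustrating a conjectured principle in the theory of geometrical method. \emph{Philos. Mag.} (4) 4 (1852), 366--369.

\bibitem{TvD} A. S. Troelstra and D. van Dalen. \emph{Constructivism in Mathematics}, Volumes I and II. North-Holland, 1988.

\bibitem{Weihrauch} K. Weihrauch. \emph{Computable Analysis}. Springer, 2000.

\end{thebibliography}

\end{document}
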